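# Minority Games with nested update periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a Minority Game can gain by mixing agents who refresh their scores with different periods. We compute the volatility and the gains exactly for logit agents whose periods divide one another, when $N\to\infty$ at a fixed number $P$ of information states and before the long-time limit. With two periods, the excess volatility is at least $\Gamma/4$, where $\Gamma$ is the reaction rate. With periods up to $L$, its infimum is asymptotic to $\frac34(4P\Gamma^2/L)^{1/3}$, and three periods achieve this. We also treat power-law populations on the periods $1,2,4,\dots,L$, with the total reaction rate of the fastest group held fixed. For $P=1$ and almost all parameters, their volatility exponent is given by an ergodic average of the logistic map. For $P>1$ and a weakly reacting fastest group, their typical stability depends on whether the Lyapunov exponent of that map is below or above $\frac12\ln2$.

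## I. Introduction

Traders review their decisions on very different schedules [1], and calendars nest these schedules: the end of a day is also the end of an hour. Mosetti, Challet and Zhang [2] brought this feature into the Minority Game (MG) [3] by letting some agents refresh their scores together, once every $T$ steps. Their simulations show a symbiosis, in which a mixture of fast and slow agents fluctuates less than either kind alone. Of the four heterogeneities studied in [2], this is the only one left without analytical treatment.

Here we ask how far the symbiosis can go when more periods are allowed. We answer the question for logit agents with nested periods, in the crowded limit where $N\to\infty$ at fixed $P$ and before $t\to\infty$. We first solve this game, then find its asymptotically optimal composition, and finally study populations with many periods. The regime simulated in [2], with $P\propto N$ and infinite reaction rate, is not covered. The longer proofs are in the appendices.

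## II. Canonical MG

At each step $t=0,1,\dots$, a piece of information $\mu(t)$ is drawn uniformly and independently from $\{1,\dots,P\}$. Agent $i=1,\dots,N$ owns two strategies $a^\mu_{i,\pm}=\omega_i^\mu\pm\xi_i^\mu\in\{-1,1\}$. Independently for each $(i,\mu)$, the entry $a^\mu_{i,+}$ is a fair sign, and $a^\mu_{i,-}$ agrees with it with probability $c\in[0,1)$. The standard game has $c=1/2$, and the game without public information has $P=1$, $c=0$.

Agent $i$ plays strategy $s_i(t)=\pm1$. The outcome is $A(t)=\sum_i a_{i,s_i(t)}^{\mu(t)}$, and each agent earns $-A(t)$ times his action. With $K=(1-c)N$, the normalised score difference of agent $i$ is

$$
y_i(t)=-\frac1K\sum_{t'<t}\xi_i^{\mu(t')}A(t').
$$

### A. Strategy change frequency

Games with one common update period have been analysed in the on-line and batch extremes [4,5]. Refs. [6,7] treat agents who trade at random times with different frequencies. For $P=1$ and updates at every step, the game is known to lose stability at reaction rate $2$ [8]. We know of no earlier solution for mixed synchronous periods.

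Let group $j=0,\dots,k$ contain a limiting fraction $\phi_j>0$ of the agents and have period $T_j$. As in [2], its members see only the scores of their last update, at time $\tau_j(t)=T_j\lfloor t/T_j\rfloor$. At each step they draw their strategies independently from the logit rule [9],

$$
\mathrm{Prob}[s_i(t)=\pm1]=\frac{1\pm\tanh[\Gamma y_i(\tau_j(t))]}{2}.
$$

We assume throughout that the population is *nested*: every ratio $n_j=T_{j+1}/T_j$ is an integer, at least $2$.

Brackets denote expectation over all randomness, strategies included. The volatility $\sigma^2/N$ is the long-time average of $\lim_{N\to\infty}\langle A(t)^2\rangle/N$. The gain $\gamma_j$ per agent and per step of group $j$ is defined with the same order of limits. We write

$$
\frac{\sigma^2}{N}=(1-c)(1+\mathcal E).
$$

The term $1-c$ comes from the agents' own randomisation, and $\mathcal E\ge0$ is the *excess volatility*. A population is *stable* if $\mathcal E<\infty$.

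Put $W_j=\Gamma(\phi_0+\dots+\phi_j)$ and $r_j=W_{j+1}/W_j>1$. The solution is a recursion from each timescale to the next. It starts from

$$
m_0=1-\frac{W_0T_0}{P},\qquad v_0=\frac{W_0^2T_0(P-1)}{P^2},\qquad V_0=\frac{T_0}{P},
\tag{1}
$$

and continues, with $q_j=m_j^2+v_j$, as

$$
m_{j+1}=1-r_j+r_jm_j^{n_j},\qquad
v_{j+1}=r_j^2\big(q_j^{n_j}-m_j^{2n_j}\big),\qquad
V_{j+1}=V_j\sum_{i=0}^{n_j-1}q_j^{\,i}.
\tag{2}
$$

**Theorem 1.** *A nested population is stable if and only if $q_k<1$, and then $q_j<1$ for all $j$. In that case set*

$$
\Phi_j=\frac{W_j^2V_j}{1-q_j},\qquad \rho_j=\frac{PV_j}{T_j},\qquad \rho_{k+1}=0 .
$$

*Then*

$$
\mathcal E=\sum_{j=0}^k\Phi_j(\rho_j-\rho_{j+1}),
\tag{3}
$$

*and $\gamma_j=-(1-c)(1+\Gamma S_j/2)$, where*

$$
S_j=\rho_j+\frac{1-2m_j+q_j}{W_j^2V_j}\sum_{i=j}^k\Phi_i(\rho_i-\rho_{i+1}).
\tag{4}
$$

The proof is in Appendices A and B. For $P=1$ and $c=0$, Appendix D shows that Eq. (3) remains asymptotically correct over times exponentially long in $N$.

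For a single period $T$, the theorem gives

$$
\mathcal E=\frac{\Gamma}{2-\Gamma(T+P-1)/P}
$$

when the denominator is positive, and instability otherwise. Slowing everybody down is therefore harmful.

Now mix the periods $1$ and $T$, with a fraction $\phi$ of fast agents such that $1/2<\phi<\min(1,2/\Gamma)$. As $T\to\infty$, we have $q_1\to(1/\phi-1)^2<1$ while $V_1$ stays bounded. Hence

$$
\mathcal E\to\frac{\phi\Gamma}{2-\phi\Gamma}.
\tag{5}
$$

For every $\Gamma<4$, some mixtures thus do strictly better than both pure populations. This is the counterpart of the symbiosis seen in [2].

The gains also behave as in [2]. If the all-fast game is stable, $S_1/S_0\to T^{-1}\sum_{i<T}m_0^i<1$ as $\phi\to1$. If the all-slow game is stable, $S_1-S_0\to\mathcal E(T-1)/P>0$ as $\phi\to0$. Each kind of agent loses less than the other when it is rare.

### B. Optimal composition

Equation (5) brings the excess volatility arbitrarily close to $\Gamma/(4-\Gamma)$. For small $\Gamma$, two periods cannot do appreciably better. A third period removes this floor for every $\Gamma$, and further periods bring nothing at leading order.

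**Theorem 2.** *Fix $\Gamma>0$ and $P\ge1$.*

*(a) Every nested population with at most two periods has $\mathcal E\ge\Gamma/4$.*

*(b) Over all nested populations with $T_k\le L$, whatever their number of periods,*

$$
\inf\mathcal E=\Big(\frac34+o(1)\Big)\Big(\frac{4P\Gamma^2}{L}\Big)^{1/3},\qquad L\to\infty .
\tag{6}
$$

*This asymptotic value is reached with the three periods $1$, $n$, $2n$, where $n=\lfloor L/2\rfloor$.*

The lower bounds are proved in Appendix C. To reach (6), choose the fractions so that

$$
W_0=w=(4P\Gamma^2/L)^{1/3},\qquad W_1=w\,(2-w/\Gamma),\qquad W_2=\Gamma .
$$

Then $q_0=1-w(2-w)/P$, so $q_0^n\le\exp(-nw/P)$ decays faster than any power of $L$. Up to errors with this decay, $m_1=-(1-w/\Gamma)$ and $v_1=0$.

The value of $W_1$ makes $r_1[1-(1-w/\Gamma)^2]=1$, and $r_1=O(L^{1/3})$. It follows that $q_2\to0$, so the population is stable. Moreover $q_1\to1$, $V_1\sim1/(2w)$ and $V_2\sim1/w$. The three terms of Eq. (3) are

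$$
\frac{w(1-\rho_1)}{2-w}\sim\frac w2,\qquad
\frac{PW_1^2V_1^2}{2n}=O(1/L),\qquad
\frac{P\Gamma^2V_2^2}{2n(1-q_2)}\sim\frac w4 .
$$

Their sum is asymptotic to $3w/4$, as required.

In this population almost everybody is as slow as possible. The two other groups have nearly equal fractions, of order $L^{-1/3}$. Together they reverse the net demand after half a period ($m_1\simeq-1$), so that the price moves of the two halves almost cancel. The cancellation doubles the noise variance $V$, which explains the factor $4$ under the cube root. Appendix C shows that a population with $\mathcal E=O(L^{-1/3})$ cannot avoid this doubling.

## III. Games with many timescales

Consider now the periods $T_j=2^j$ for $j=0,\dots,k$, with $L=2^k$. Let the fraction of agents with period at most $T_j$ be $(T_j/L)^\theta$, where $0<\theta\le1$. We let $k$ grow at fixed $w=W_0$. Then $W_j=wr^j$ with $r=2^\theta$, and $\Gamma=wL^\theta$ diverges. Equations (2) and (3) become

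$$
m_{j+1}=f(m_j)\equiv1-r+rm_j^2,\qquad v_{j+1}=r^2v_j(2m_j^2+v_j),
\tag{7}
$$

$$
\mathcal E=\frac12\sum_{j<k}b_j+\frac{b_k}{1-q_k},\qquad
b_j=\frac{w^2}{P}\prod_{i<j}\frac{r^2(1+q_i)^2}{2}.
\tag{8}
$$

In the variable $z=(1-m)/2$, the map $f$ is the logistic map $z\mapsto2rz(1-z)$. It acts on timescales, not on time.

Chaotic renormalisation maps are known from hierarchical spin systems [10,11], and iterated polynomials govern the stability of telescopic integrators [12]. Equation (7) is also the mean and variance recursion of the hierarchical pinning model of Derrida, Hakim and Vannimenus [13], studied rigorously in [14]. That model has a parameter $B>1$ and monotone orbits, whereas the game realises the range $B=1/r\in[1/2,1)$.

We need some facts about $f$ on $[-1,1]$. Call $r$ *regular* if $f$ has a hyperbolic attracting cycle, and *stochastic* if it has an absolutely continuous invariant probability measure.

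- Almost every $r\in(1,2]$ is regular or stochastic [15], and the stochastic values have positive measure [16].
- In the regular case, the cycle attracts almost every point [17]. For $r<3/2$, the fixed point $m^*=1/r-1$ attracts all of $(-1,1)$ at a geometric rate.
- In the stochastic case, $f$ is ergodic with respect to Lebesgue measure [18].

Let $\nu_r$ be the uniform measure on the cycle or the absolutely continuous invariant measure, respectively. By these facts and Birkhoff's theorem, orbit averages of continuous functions converge to their $\nu_r$-integrals for Lebesgue-almost every starting point. The same holds for $\ln|f'|$, whose integral is the Lyapunov exponent $\Lambda(r)\ge-\infty$.

### A. No public information

**Theorem 3.** *Consider the populations above with $P=1$ and $0<w<2$.*

*(a) If $r<2$, they are stable for every $k$. Their volatility stays bounded as $k\to\infty$ if and only if*

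$$
r<r_c=\tfrac14\Big(2+\sqrt2+\sqrt{4\sqrt2-2}\Big)\simeq1.3316 .
$$

*(b) If $r$ is regular or stochastic, then $\sigma^2/N=L^{\beta(r)+o(1)}$ for almost every $w$, where*

$$
\beta(r)=\max\Big\{0,\;2\theta-1+2\int\log_2(1+x^2)\,d\nu_r(x)\Big\}.
\tag{9}
$$

*(c) The exponent is discontinuous at $r=2$. Its value there is $4\log_2(1+\sqrt2)-3\simeq2.086$, but it tends to $3$ along a sequence of regular parameters converging to $2$.*

*Proof.* Here $v_j=0$. Since $1-r\le f(x)\le x^2$ on $[-1,1]$,

$$
|m_j|\le\max(|m_0|,\,r-1).
\tag{10}
$$

For $r<2$ this gives stability and a uniform bound on $1/(1-q_k)$.

If $r<3/2$, geometric convergence to $m^*$ shows that $b_j$ is comparable to $[(2r-2+1/r)^2/2]^j$. The base increases with $r$ and equals $1$ at $r_c$. If $r\ge3/2$, then $b_j\ge w^2(9/8)^j$. This proves (a).

For almost every $w$, the quantity $j^{-1}\log_2b_j$ converges to the second argument of the maximum in (9). This proves (b) for $r<2$.

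At $r=2$, write $m_0=\cos\psi$, so that $m_j=\cos(2^j\psi)$. For almost every $\psi$, the quantity $1-q_k=\sin^2(2^k\psi)$ never vanishes and, by the Borel–Cantelli lemma, eventually exceeds $k^{-4}$. Thus (b) holds here too. The value of $\beta(2)$ follows from

$$
\frac1\pi\int_0^\pi\ln(1+\cos^2\psi)\,d\psi=2\ln\frac{1+\sqrt2}{2}.
$$

Finally, let $h_0=0$ and let $h_{i+1}$ be the positive preimage of $h_i$ under $f$. Then $1-h_{i+1}=(1-h_i)/[r(1+h_{i+1})]$, so $0<1-h_i\le r^{-i}$. For $n\ge2$, the continuous function $h_n-(r-1)$ of $r$ is positive at $3/2$ and negative at $2$. At a zero of this function,

$$
0\mapsto-h_n\mapsto h_{n-1}\mapsto\dots\mapsto h_1\mapsto0
$$

is a superattracting cycle, and $2-r\le(2/3)^n$. The mean of $\log_2(1+x^2)$ over this cycle tends to $1$ as $n\to\infty$, so $\beta\to3$. ∎

When $\theta<\log_2r_c\simeq0.413$, the hierarchy therefore absorbs a diverging reaction rate with bounded volatility and without fine tuning. The mechanism behind (c), attracting cycles that linger near a repelling point, is known from one-dimensional dynamics [19].

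### B. Public information

When $P>1$, each piece of information occurs a random number of times between two updates. This acts as disorder in the recursion. At a repelling fixed point of the pinning model, the Harris criterion says that weak disorder is irrelevant if the multiplier is below $\sqrt2$ and relevant if it is above [13,14]. The variance argument behind that criterion extends to the orbits met here, including the chaotic ones.

**Theorem 4.** *Consider the populations above with $P\ge2$ and $r$ regular or stochastic. Call $w$ persistent if the population is stable for every $k$.*

*(a) If $\Lambda(r)>\frac12\ln2$, the persistent $w$ have measure zero.*

*(b) If $\Lambda(r)<\frac12\ln2$, the persistent $w$ for which $\sigma^2/N=L^{\beta(r)+o(1)}$, with $\beta$ as in (9), fill a fraction of $(0,w_0)$ that tends to $1$ as $w_0\to0$.*

*Proof.* Stability requires $|m_0|<1$. Equation (7) gives $v_{j+1}\ge\frac12f'(m_j)^2v_j$, and $v_0>0$. In case (a), therefore, $v_j\to\infty$ for almost every such $m_0$.

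In case (b) we have $r<2$, because $\Lambda(2)=\ln2$. By monotone convergence, there is $\delta>0$ with $\int\ln(2r^2x^2+r^2\delta)\,d\nu_r<0$. For almost every $x$, the products

$$
\prod_{i<j}\big[2r^2f^i(x)^2+r^2\delta\big],\qquad j\ge0,
$$

then tend to zero, and so have a finite supremum $M(x)$. Call $x$ typical if this holds and the orbit average of $\log_2(1+x^2)$ converges to its integral.

Suppose that at some level $J$ the point $m_J$ is typical and $v_JM(m_J)\le\delta$. Induction in (7) gives $v_j\le\delta$ for all $j\ge J$, and $v_j\to0$. By (10), $\limsup q_j<1$, so Theorem 1 shows that $w$ is persistent. Equation (8) then gives the exponent (9).

It remains to find such a level for most small $w$. The variable $d_j=1-m_j$ starts at $w/P$ and obeys $d_{j+1}=rd_j(2-d_j)$. Let $g$ be the inverse branch of this map that fixes $0$. Put $a=1/(2P)$ and $U=(g(a),a]$, so that the intervals $g^J(U)$, $J\ge0$, partition $(0,a]$.

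If $d_0\in g^J(U)$, then $d_j\le a$ for $j\le J$. We have

$$
\frac{v_0}{d_0^2}=P-1,\qquad
\frac{v_{j+1}}{d_{j+1}^2}=\frac{v_j}{d_j^2}\;\frac{2m_j^2+v_j}{(1+m_j)^2}.
$$

By induction on $j\le J$, we get $v_j\le(P-1)a^2\le1/4$, and the last factor is at most $3/4$. Hence $v_J\le(3/4)^J$.

The required condition can thus fail only if $d_J$ lies in the set of $d\in U$ for which $1-d$ is not typical or $M(1-d)>\delta(4/3)^J$. The measure of this set tends to zero as $J\to\infty$. On $[0,a]$, the map $g$ is a smooth contraction with positive derivative, so its iterates have uniformly bounded distortion. The failing fraction of $g^J(U)$ therefore also tends to zero. ∎

Case (b) includes every regular parameter, and case (a) includes $r=2$. The threshold lies at a strictly positive Lyapunov exponent, not at the onset of chaos.

## IV. Conclusions and remarks

In the crowded logit game with nested periods, the limits of the symbiosis found in [2] can be determined. At small $\Gamma$, a second period can at best halve the excess volatility. A third makes it vanish as $L^{-1/3}$ for every $\Gamma$, with a constant that no nested population improves. For power-law populations on dyadic periods, the volatility inherits the behaviour of the logistic map, and public information can destabilise the hierarchy when that map is chaotic enough.

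The optimal three-period population is finely tuned, unlike those of Theorem 3(a). All our results concern the state reached from unbiased scores, and they do not exclude coexisting oscillations with $A$ of order $N$. Non-nested periods, the marginal case $\Lambda=\frac12\ln2$, and the regime $P\propto N$ remain open.

## Appendix A: The limit of many agents

Put

$$
u^\mu(t)=K^{-1/2}\sum_{t'<t}\mathbf 1\{\mu(t')=\mu\}A(t'),
$$

so that $y_i=-K^{-1/2}\xi_i\cdot u$. When $\mu(t)=\mu$, the total bid $A_j$ of group $j$ splits as

$$
\frac{A_j(t)}{\sqrt K}=\Omega_j^\mu-\frac1{\sqrt K}\sum_{i\in j}\xi_i^\mu\tanh\frac{\Gamma\,\xi_i\cdot u(\tau_j(t))}{\sqrt K}+\eta_j(t).
$$

Here $\Omega_j^\mu=K^{-1/2}\sum_{i\in j}\omega_i^\mu$. Given the strategies, the past and $\mu(t)$, the term $\eta_j(t)$ is a sum of independent centred variables bounded by $2K^{-1/2}$.

The middle term is bounded by a constant times $|u(\tau_j)|$. By induction on $t$, all moments of $u(t)$ and $A_j(t)/\sqrt K$ are therefore bounded uniformly in $N$. The three terms have the following limits.

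- The $\Omega_j^\mu$ converge to independent centred Gaussians of variance $\phi_jc/(1-c)$.
- Linearising $\tanh$ costs $O(|u|^3/N)$, and $K^{-1}\sum_{i\in j}\xi_i^\mu\xi_i^\nu\to\phi_j\delta_{\mu\nu}$. The middle term thus becomes $-\Gamma\phi_ju^\mu(\tau_j)$.
- The conditional variance of $\eta_j(t)$ tends to $\phi_j$ in probability. The conditional characteristic functions then show that the $\eta_j(t)$ converge to independent Gaussians of variance $\phi_j$, independent of the past and of $\mu(t)$.

Induction on $t$ gives joint convergence in law, and the moment bounds give convergence of second moments.

In the limit, set $\Omega=\sum_j\Omega_j^1$, $X=u^1-\Omega/\Gamma$, $\eta=\sum_j\eta_j$ and $I(t)=\mathbf 1\{\mu(t)=1\}$. Then

$$
X(t+1)=X(t)+I(t)\,[\eta(t)-F(t)],\qquad F(t)=\Gamma\sum_j\phi_jX(\tau_j(t)).
\tag{A1}
$$

The centred Gaussian $\Omega_j^1-\phi_j\Omega$ is uncorrelated with $\Omega$, hence independent of the process (A1). By symmetry between the values of $\mu$,

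$$
\frac{\langle A^2\rangle}{K}\to1+\langle F^2\rangle,\qquad
\frac{\langle A_jA\rangle}{K}\to\phi_j\big[1+\Gamma\langle X(\tau_j)F\rangle\big].
\tag{A2}
$$

In particular, $\mathcal E$ is the time average of $\langle F^2\rangle$.

## Appendix B: Block calculus

A $j$-block is a time interval $[t_0,t_0+T_j)$ with $t_0$ a multiple of $T_j$. We claim that the increment of $X$ over such a block is

$$
D=-R_jF(t_0)+Z_j .
\tag{B1}
$$

Here $R_j$ is a fixed function of the indicators $I$ in the block. The variable $Z_j$ is a linear combination of the noises $\eta$ in the block, with coefficients that are fixed functions of the same indicators.

Put $x_j=1-W_jR_j$. We also claim that $x_j$ has mean $m_j$ and variance $v_j$, and that $\langle Z_j^2\rangle=V_j$.

On a $0$-block, $F$ is constant. Thus $R_0=\sum I$ and $Z_0=\sum I\eta$, which gives (1).

A $(j+1)$-block consists of $n_j$ consecutive $j$-blocks. At their inner boundaries, exactly the groups $0,\dots,j$ update, so $F$ changes by $W_jD$:

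$$
F\mapsto x_jF+W_jZ_j .
\tag{B2}
$$

Different sub-blocks carry independent copies $(x_j^{(i)},Z_j^{(i)})$. After $n_j$ iterations of (B2), the total change of the iterated variable is $W_j$ times the increment of $X$. This gives (B1) at level $j+1$, with

$$
W_jR_{j+1}=1-\prod_ix_j^{(i)},\qquad Z_{j+1}=\sum_iZ_j^{(i)}\prod_{l>i}x_j^{(l)} .
$$

Hence $x_{j+1}=1-r_j+r_j\prod_ix_j^{(i)}$. Given the indicators, the $Z_j^{(i)}$ are independent and centred. Taking moments yields (2) and proves the claims.

**Stability.** Under (B2), $\langle F^2\rangle\mapsto q_j\langle F^2\rangle+W_j^2V_j$. For $j=k$ this holds between all consecutive blocks. If $q_k\ge1$, the second moment at multiples of $T_k$ grows at least linearly, and $\mathcal E=\infty$. If $q_k<1$, it converges to $\Phi_k$. The triangle inequality in $L^2$ gives

$$
\sqrt{q_{j+1}}\ge r_jq_j^{n_j/2}-(r_j-1),
$$

so $q_j\ge1$ implies $q_{j+1}\ge1$. Thus $q_k<1$ forces all $q_j<1$.

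**Volatility.** Let $\Psi_j$ be the long-time average of $\langle F^2\rangle$ over the multiples of $T_j$, so that $\Psi_k=\Phi_k$. Within a $(j+1)$-block, each sub-block multiplies $\langle F^2\rangle-\Phi_j$ by $q_j$. Therefore

$$
\Psi_j-\Phi_j=\frac1{n_j}\sum_{i<n_j}q_j^{\,i}\,(\Psi_{j+1}-\Phi_j)=\frac{\rho_{j+1}}{\rho_j}(\Psi_{j+1}-\Phi_j).
$$

It follows that $\rho_j\Psi_j=\sum_{i\ge j}\Phi_i(\rho_i-\rho_{i+1})$. Since $\rho_0=1$ and $\mathcal E=\Psi_0$, this proves (3).

**Gains.** Over a $j$-block, (A1) gives $\langle X(t_0)D\rangle=-P^{-1}\sum_t\langle X(t_0)F(t)\rangle$. The quantities $2X(t_0)D+D^2$ telescope over consecutive blocks, and $\langle X^2\rangle$ stays bounded. By (B1), the time average of $\langle X(\tau_j)F\rangle$ is therefore

$$
\frac{P}{2T_j}\big(V_j+\langle R_j^2\rangle\Psi_j\big).
$$

Since $\langle R_j^2\rangle=(1-2m_j+q_j)/W_j^2$, this equals $S_j/2$. Equation (A2) completes the proof of Theorem 1. ∎

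## Appendix C: Lower bounds on the volatility

### 1. Reduction to $P=1$

Only stable populations need to be considered. The $j$-th term of (3) equals $PW_j^2V_j^2/T_j$ multiplied by

$$
\frac1{n_j}\sum_{i<n_j}\frac{1-q_j^{\,i}}{1-q_j}\quad(j<k),\qquad\text{or by}\qquad\frac1{1-q_k}\quad(j=k).
$$

It is thus nondecreasing in each of $q_0,\dots,q_k$. Replacing every $q_i$ by $m_i^2$ turns it into $P$ times the corresponding term for the game with one information state and reaction rate $\Gamma/P$. Hence

$$
\mathcal E(P,\Gamma)\ge P\,\mathcal E(1,\Gamma/P),
$$

and it suffices to prove both lower bounds for $P=1$.

In that case $m_j=1-W_jR_j\in(-1,1)$, with

$$
R_0=V_0=T_0,\qquad R_{j+1}=R_j\sum_{i<n_j}m_j^{\,i},\qquad V_{j+1}=V_j\sum_{i<n_j}m_j^{2i}.
$$

Put $Y_j=V_j/(1-m_j^2)$ and $z_j=m_j^{n_j}$. Then $V_{j+1}=Y_j(1-z_j^2)$ and $1-m_{j+1}=r_j(1-z_j)$. These relations give $m_{j+1}\le z_j$ and

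$$
\frac{\Phi_{j+1}}{\Phi_j}=1+\frac{2(r_j-1)}{1+m_{j+1}},\qquad
\frac{Y_j}{Y_{j+1}}=1+(r_j-1)\frac{z_j+m_{j+1}}{1+z_j}.
\tag{C1}
$$

In particular, $\Phi_j$ increases with $j$. The weights $\rho_j$ decrease, and the inequality of arithmetic and geometric means gives

$$
\rho_{j+1}\ge\rho_j|m_j|^{n_j-1}.
\tag{C2}
$$

Summation by parts in (3) shows that $\mathcal E=\mathcal E_k$, where

$$
\mathcal E_j=\Phi_0+\sum_{i=1}^j\rho_i(\Phi_i-\Phi_{i-1})\le\Phi_j .
$$

### 2. Two periods

We have $\Phi_0=W_0/(1+m_0)\ge W_0/2$, which settles $k=0$. For $k=1$ we have $W_0=\Gamma/r_0$, so it is enough to show that $\mathcal E/\Phi_0\ge r_0/2$. This is clear if $r_0\le2$.

If $r_0>2$, stability requires $z_0>1-2/r_0$, and (C2) gives $\rho_1\ge z_0$. By (C1),

$$
\frac{\mathcal E}{\Phi_0}\ge1+\rho_1(r_0-1)\ge1+\frac{(r_0-2)(r_0-1)}{r_0}\ge\frac{r_0}2 .
$$

This proves Theorem 2(a).

### 3. More than two periods

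We first prove a trade-off between volatility and price variance:

$$
\mathcal E_jY_j\ge\tfrac14\qquad\text{whenever } m_0,\dots,m_{j-1}\ge0 .
\tag{C3}
$$

For $j=0$, the product is $(1+m_0)^{-2}\ge1/4$, and $\rho_0=1\ge m_0$. Suppose that $\rho_j\ge m_j\ge0$. Then (C2) gives $\rho_{j+1}\ge z_j\ge m_{j+1}$. Using $\mathcal E_j\le\Phi_j$ and (C1),

$$
\frac{\mathcal E_{j+1}}{\mathcal E_j}\ge1+(r_j-1)\frac{2z_j}{1+m_{j+1}}\ge\frac{Y_j}{Y_{j+1}} .
$$

This proves (C3) by induction, and the argument allows $r_j=1$. Under the hypothesis of (C3) we also have $R_j\ge V_j$, by comparing their recursions.

Now take any sequence of populations with $T_k\le L\to\infty$ and $\mathcal E=O(L^{-1/3})$. If all $m_j$ were nonnegative, we would have $Y_k\le R_k/(1-m_k)=1/\Gamma$, and (C3) would give $\mathcal E\ge\Gamma/4$. For large $L$ there is therefore a first level $J$ with $m_J<0$.

Lower $W_J$ to $1/R_J$, the value at which $m_J$ vanishes, and mark the resulting level-$J$ quantities with a prime. If $J>0$, this value is at least $W_{J-1}$, because $z_{J-1}\ge0$. Then

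$$
Y_J'=V_J,\qquad \Phi_J'=\frac{V_J}{R_J^2}\le\min\Big(\Phi_J,\frac1{V_J}\Big),\qquad \mathcal E_J'\ge\frac1{4V_J}.
$$

Every weight $\rho_i$ with $i\le k$ is at least $\rho_k$, so

$$
\mathcal E\ge\mathcal E_J'+\rho_k(\Phi_k-\Phi_J')\ge\frac{1/4-\rho_k}{V_J}+\frac{\Gamma^2V_k^2}{L}.
\tag{C4}
$$

Also $\mathcal E\ge\rho_k\Phi_k\ge\rho_k\Gamma^2$, so $\rho_k\to0$. Hence (C4) forces $V_J\ge L^{1/3}/C$ and $V_k\le CL^{1/3}$ for some constant $C$.

Since $V_{i+1}/V_i\ge1+m_i^2$, the sum $\sum_{J\le i<k}m_i^2$ is bounded. As $k\le\log_2L$, the Cauchy–Schwarz inequality gives

$$
\sum_{J\le i<k}|m_i|=O(\sqrt{\ln L}).
$$

Suppose that, along a subsequence, $|m_i|\le1-\epsilon$ for all $J\le i<k$, with $\epsilon>0$ fixed. Then

$$
\frac{R_{i+1}}{R_i}=\frac{1-m_i^{n_i}}{1-m_i}\ge1-|m_i|\ge\exp(-|m_i|/\epsilon).
$$

Together with $R_J\ge V_J$, this gives $R_k\ge L^{1/3-o(1)}$. That contradicts the stability condition $\Gamma R_k<2$.

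Therefore $\max_{J\le i<k}|m_i|\to1$, and so $V_k\ge(2-o(1))V_J$. Substituting into (C4) and minimising over $V_J$,

$$
\mathcal E\ge(1-o(1))\Big[\frac1{4V_J}+\frac{4\Gamma^2V_J^2}{L}\Big]\ge(1-o(1))\,\frac34\Big(\frac{4\Gamma^2}{L}\Big)^{1/3}.
$$

This completes the proof of Theorem 2(b). ∎

## Appendix D: Exponentially long times

Let $P=1$ and $c=0$, and fix a stable nested population. We show that there is $\kappa>0$ with the following property. If $t_N\to\infty$ and $t_N\le\exp(\kappa N)$, the average of $\langle A(t)^2\rangle/N$ over $t<t_N$ tends to $1+\mathcal E$.

With $N_j$ agents in group $j$, the price $p(t)=\sum_{t'<t}A(t')/N$ obeys

$$
p(t+1)=p(t)-\sum_j\frac{N_j}{N}\tanh[\Gamma p(\tau_j(t))]+\zeta(t).
$$

Given the past, $\zeta(t)$ is an average of $N$ independent, centred, bounded variables. The values $p_l=p(lT_k)$ form a Markov chain.

Without noise, the map $p_l\mapsto p_{l+1}$ fixes $0$. Its derivative there tends to $m_k\in(-1,1)$, and its second derivative is bounded uniformly in $N$. Since $\tanh$ is Lipschitz, there are $b>0$, $\lambda<1$ and $C$ such that, for large $N$,

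$$
|p_{l+1}|\le\lambda|p_l|+C\sum_{t\text{ in block }l}|\zeta(t)|\qquad\text{if }|p_l|\le b .
$$

By Hoeffding's inequality, the probability of leaving $[-b,b]$ in one block is at most $\exp(-2\kappa N)$, for some $\kappa>0$ and large $N$. An exit before $t_N$ thus has probability at most $\exp(-\kappa N)$. It does not affect the limit, because $A^2/N\le N$.

On the event of no exit up to block $l$, Minkowski's inequality bounds the fourth moment of $\sqrt N\,p_l$ uniformly in $l$ and $N$. Fix $l_0$ and apply Appendix A to the chain restarted at block $l-l_0$. The convergence there is uniform over bounded values of $\sqrt N\,p_{l-l_0}$, and the fourth-moment bound controls the remaining values.

By Appendix B, the mean of $\langle A^2\rangle/N$ over block $l$ then differs from $1+\mathcal E$ by $O(q_k^{l_0})+o(1)$, uniformly for $l_0\le l\le t_N/T_k$. The first $l_0$ blocks and a final incomplete block contribute $O(1/t_N)$ to the average. Letting $N\to\infty$ and then $l_0\to\infty$ finishes the proof. ∎
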